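# The Price of Sharing a Fair Representation across Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

*What does it cost to make one representation fair for all the tasks that will use it?* Lechner, Ben-David, Agarwal and Ananthakrishnan proved that two tasks already rule out perfect accuracy together with perfect equalized odds. They left open how large the loss must be and which measure of task similarity governs it.

We determine the least attainable sum of error and unfairness, up to an absolute constant factor, for every family of tasks on a common population. It is an average of transport distances between label vectors, taken separately for each group and label. The metric is Hamming distance for equalized odds and Jaccard distance for equal opportunity. For equalized odds, debiasing for one random task is nearly optimal for the whole family, and we find the number of sampled tasks needed to serve unseen ones. We also show that exact fairness can destroy all predictive signal, and that the price is NP-hard to approximate when tasks have different populations.

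## 1 Introduction

A fair representation is meant to be built once and reused [4, 5]. Our running example is an agency that releases encoded census records. One client predicts income, another predicts default, and the agency wants every classifier they might build to satisfy equalized odds [6] with respect to gender and race.

Lechner et al. [2, 3] showed that, outside degenerate cases, no representation is perfectly fair and perfectly accurate for two tasks, even on the same population. They proposed as further work a quantitative trade-off, expressed through a suitable measure of task similarity. The agency needs such a trade-off in at least three situations.

**Many clients:** Each task adds constraints, and an impossibility result does not say whether their costs accumulate.

**Unknown clients:** The records may be released when only a sample of the tasks has been seen.

**Strict tolerances:** A regulator may demand almost no unfairness, whatever the loss in accuracy.

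Our tool is an idea of Schumann et al. [1]. They treat a change of sensitive attribute as a change of domain, and carry fairness between domains by comparing them one *quadrant* (group and label) at a time. Their bounds concern a given classifier on one task. We use the idea to construct representations. We create a source domain by resampling the sensitive attribute, and then transport the real population onto it. Our contributions are:

1. **Matching bounds:** We characterize the price of a shared representation within a factor of 10 for equal opportunity and 12 for equalized odds, for any number of tasks and groups (Theorems 1 and 2).
2. **Limits:** We show how signal collapses near exact fairness, and that no efficiently computable characterization extends to tasks with different populations unless P = NP (Theorems 3 and 4).
3. **Constructions:** We give polynomial-time constructions, the optimal number of sampled tasks, and the worst-case trade-off curve for independent tasks, both up to constants (Theorems 5 and 6).

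## 2 Related Work

**Fair Representations.** For one task, the cost of demographic parity is understood through base rates and Wasserstein barycenters [9, 10]. Repairing data by transport appears in [12, 13], and aligning groups within each label appears in [5, 14]. Smola and Smola [11] bound the signal of features that approximately satisfy both parity and equalized odds for one task. Theorem 3 applies the same mixture identity across tasks, with no parity requirement.

**Fairness across Tasks.** The closest work is the impossibility theorem of [2, 3]. Shen et al. [7] prove that a representation which nearly hides the attribute is nearly fair on each task that it predicts well. This condition can be far from necessary. With one task and unequal base rates, releasing the label is fair and accurate, although it does not hide the attribute. Oneto et al. [8] bound generalization to new tasks for linear representations under a moment relaxation of demographic parity. We know of no earlier matching bounds for general task families.

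**Domain Adaptation.** The bounds of [1] build on [21]. Our lower bounds adapt their quadrant-wise triangle inequality, and our main work is the converse. The resampled attribute that we use as a source domain is the "fair dummy" of Romano et al. [15].

## 3 Problem Formulation

Let $X\sim P$ range over a finite population $\mathcal X$ of $N$ individuals. The sensitive attribute $A=A(X)$ and the labels $Y_j=Y_j(X)$ of tasks $j=1,\dots,m$ take finitely many values. The tasks have weights $w_j\ge0$ summing to one. As in [2], $P$ is known, and the group and labels are functions of the individual. Appendix A treats noisy labels.

A *representation* $Z$ is the output of a randomized map from $\mathcal X$ to a finite set. Only its joint law with $(A,Y_1,\dots,Y_m)$ matters. Finiteness of $\mathcal X$ therefore loses nothing, and on an atomless population the map can be made deterministic. The error on task $j$ is
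$$\epsilon_j(Z)=\min_g\Pr[g(Z)\ne Y_j].$$

Write $\mathcal L(\cdot)$ for a law and $\|v\|=\frac12\|v\|_1$, so that $\|\mu-\mu'\|$ is total variation distance. The quadrant $\{A=a,Y_j=y\}$ has mass $p^y_{j,a}$. Let $P^y_{j,a}$ be the law of $X$ on it, and let $P^y_j=\mathcal L(X\mid Y_j=y)$. Omitting empty quadrants, put
$$\Delta^y_j(Z)=\sum_a p^y_{j,a}\,\big\|\mathcal L(Z\mid A=a,Y_j=y)-\mathcal L(Z\mid Y_j=y)\big\|.$$

The distance from *equal opportunity* is $\Delta_j^{\rm EOp}=\Delta_j^0$, for binary labels. The distance from *equalized odds* is $\Delta_j^{\rm EO}=\sum_y\Delta_j^y$. Each vanishes exactly when every classifier built on $Z$ is fair in that sense.

These distances weight quadrants by mass, as in [16]. For two groups and binary labels, [2] uses instead the largest value $U_j$, over classifiers, of the mean of the false positive and false negative gaps. If all four quadrants have mass at least $\kappa$, then
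$$\Delta_j^{\rm EO}\le U_j\le \Delta_j^{\rm EO}/(2\kappa),\tag{1}$$
so our bounds also hold for that measure, with a further factor $1/(2\kappa)$.

For either notion, define the *cost* of $Z$ and the *price* of the task family by
$$C(Z)=\sum_jw_j\big(\Delta_j(Z)+\lambda\,\epsilon_j(Z)\big),\qquad \Phi=\min_ZC(Z).$$
Here $\lambda>0$ is the weight on accuracy. The theorem of [2] says that $\Phi^{\rm EO}$ is usually positive. We want its size.

## 4 Bounds on the Price of a Shared Representation

We compare individuals through their label vectors. The Hamming distance is
$$d_H(x,z)=\sum_jw_j\mathbf 1\{Y_j(x)\ne Y_j(z)\}.$$
For binary labels, let $S(x)=\{j:Y_j(x)=0\}$, and let $w(S)$ be the total weight of a set of tasks. The Jaccard distance is
$$d_J(x,z)=\frac{d_H(x,z)}{w(S(x)\cup S(z))},\qquad 0/0=0.$$
Both satisfy the triangle inequality [17]. Let $W_\rho$ denote the least expected distance $\rho$ under a coupling of two laws, and define the quadrant-wise divergence
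$$D_j^y(\rho)=\sum_ap^y_{j,a}\,W_\rho\big(P^y_{j,a},P^y_j\big).$$
Among people with label $y$ on task $j$, it measures how much the groups differ on the other tasks. Proofs of the results below are in Appendix B.

**Theorem 1.** *For binary tasks and $\lambda\ge1$, let $D^{\rm EOp}=\sum_jw_jD_j^0(\min\{1,\lambda d_J\})$. Then*
$$\tfrac12D^{\rm EOp}\le\Phi^{\rm EOp}\le5D^{\rm EOp}.$$

Each term of the divergence uses its own coupling, and these couplings need not be compatible. The theorem says that one representation can replace all of them at constant loss.

The weights are arbitrary, which accommodates rare labels. Applying the theorem to both $Y_j$ and $1-Y_j$, with weights inversely proportional to the label frequencies, removes those frequencies from the fairness term. Error is then measured relative to the label variance.

**Theorem 2.** *For any finite label sets and $\lambda\ge1$, let $D^{\rm EO}=\sum_jw_j\sum_yD_j^y(\min\{1,\lambda d_H\})$. Then*
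$$\tfrac12D^{\rm EO}\le\Phi^{\rm EO}\le6D^{\rm EO}.$$

Three consequences follow. First, costs do not accumulate over tasks. The proof shows that $\sum_yD_i^y(d_H)$ is within a factor of two of the least average error of a representation that is exactly fair for task $i$ alone. So for $\lambda=1$, the price for all tasks is comparable to the cost of protecting one random task.

Second, both theorems cover the worst task. Achievable vectors of per-task costs form a convex set (Lemma 1). By the minimax theorem, the optimal worst-task cost is $\max_w\Phi$, which lies within the same constants of $\max_wD$.

Third, the impossibility theorem becomes quantitative. For two groups and a binary task, write $\beta_j=\Pr[A=1\mid Y_j=1]-\Pr[A=1\mid Y_j=0]$.

**Corollary 1.** *Take two groups, two equally weighted binary tasks and $\lambda\ge1$. If three values of $(Y_1,Y_2)$ each have probability at least $\mu$, then $\Phi^{\rm EO}\ge\frac\mu8\max\{|\beta_1|,|\beta_2|\}$.*

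A small price does not make exact fairness cheap. For a nonconstant binary task, let $\mathrm{adv}_j(Z)$ be the largest value of true positive rate minus false positive rate over classifiers on $Z$. Put
$$\alpha_j(y)=\mathcal L(A\mid Y_j=y),\qquad b_j=\alpha_j(1)-\alpha_j(0),\qquad\sigma_j^2=\mathrm{Var}(Y_j).$$

**Theorem 3.** *Let $Z$ be any representation.*

*(a) If $\theta_{ij}=\min_{t\in\mathbb R}\|b_i-tb_j\|$ is positive, then*
$$\mathrm{adv}_i(Z)\le\frac{\Delta^{\rm EO}_i(Z)+\Delta^{\rm EO}_j(Z)}{2\sigma_i^2\theta_{ij}}.$$

*(b) With two groups, there is one bit $B=B(Z)$ such that every task with $\beta_j\neq0$ satisfies*
$$\mathrm{adv}_j(Z)\le\mathrm{adv}_j(B)+\frac{\Delta^{\rm EO}_j(Z)}{\sigma_j^2|\beta_j|}.$$

With three or more groups, $b_i$ and $b_j$ are generically not parallel. In our example, records that are exactly fair for both income and default are then independent of each label.

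So far the tasks share a population, as in the main theorem of [2]. This assumption cannot be dropped.

**Theorem 4.** *Suppose each task has its own distribution on $\mathcal X$, under which its error and unfairness are measured. For either fairness notion, deciding whether $\Phi=0$ is NP-hard. This holds with two groups, binary labels, equal weights and all quadrants of mass $1/4$.*

In that setting, no polynomial-time measure of task similarity approximates the price within any factor unless P = NP.

## 5 Modeling to Share Fairness

We describe the construction for equalized odds. A *stand-in for task $i$* is a representation $X_i$ with values in $\mathcal X$ whose law, given $A=a$ and $Y_i=y$, is $P_i^y$. It replaces each person by someone with the same label on task $i$, and it is exactly fair for that task. An optimal stand-in is found by solving one transport problem per quadrant.

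Let $e_{ij}=\Pr[Y_j(X_i)\ne Y_j(X)]$ and $s_{ij}=\mathbb E\|\alpha_i(Y_i)-\alpha_j(Y_j)\|$. Table 1 shows how the transfer argument applies to another task $j$.

| Role in [1] | Object used here | Term |
|---|---|---|
| Source domain | Raw data, with the attribute resampled from $\alpha_i(Y_i)$ | $s_{ij}$ |
| Target domain | The stand-in, with the true attribute and labels | $\Delta_j^{\rm EO}(X_i)$ |
| Divergence | Changes that the stand-in makes to label $j$ | $2e_{ij}$ |

*Table 1: Terms in the bound $\Delta_j^{\rm EO}(X_i)\le s_{ij}+2e_{ij}$.*

The source domain needs no debiasing, because $s_{ij}\le e_{ij}+e_{ji}$ (Lemma 3). Hence
$$\Delta_j^{\rm EO}(X_i)\le3e_{ij}+e_{ji}.\tag{2}$$
On average over pairs of tasks, an accurate stand-in is therefore also fair.

This suggests a learner for unseen tasks. Suppose we know $P$ and $A$, and we observe the population's labels on tasks drawn independently from $w$. We estimate $d_H$ from $n$ tasks and output the optimal stand-in for one further task under that estimate. The quantity $C(Z)$ is then the expected cost on a fresh task.

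**Theorem 5.** *Consider equalized odds with $\lambda=1$, and let $n\ge1$.*

*(a) This learner satisfies $\mathbb E\,C(Z)\le34\,\Phi^{\rm EO}+48(\ln N)/n$.*

*(b) For every even $N\ge8$ and every learner that sees $n$ tasks, some family with $\Phi^{\rm EO}=0$ forces $\mathbb E\,C(Z)\ge\frac18\min\{1,\ln(N/4)/n\}$.*

Thus $\Theta((\log N)/\delta)$ tasks are necessary and sufficient for cost $O(\Phi^{\rm EO})+\delta$, however large the family is.

Theorems 1 and 2 assume $\lambda\ge1$. For very small $\lambda$ we have no comparable formula, but the whole trade-off can still be computed within a factor of two. The argument is that of Cover and Hart [18].

**Proposition 1.** *For either notion and any budgets $\delta_j\ge0$, a linear program of polynomial size finds a representation with $\Delta_j\le\delta_j$ for all $j$, whose average error is at most twice the least possible under those budgets.*

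## 6 Synthetic Examples

The examples are analytic and use equal weights and $\lambda=1$.

**Choice of Metric.** Let $m\ge4$ be even. Take $m$ equally likely people, where person $t$ is negative exactly on tasks $t$ and $t+1$ modulo $m$, and has group $t\bmod2$. Each task has two negatives, one per group, at Jaccard distance $2/3$ and Hamming distance $2/m$. Theorem 1 gives $\Phi^{\rm EOp}\ge1/(3m)$, while its divergence computed with $d_H$ would be $2/m^2$. Hamming distance therefore cannot replace Jaccard distance in Theorem 1.

**Unrelated Tasks.** Let the labels be independent uniform bits. Let $V(\delta)$ be the best average advantage among representations whose average $\Delta^{\rm EO}_j$ is at most $\delta$.

**Theorem 6.** *Let $1\le r\le m/3$.*

*(a) For every attribute with at most $2^r$ values, some representation has average error at most $0.6\sqrt{r/m}$ and average unfairness at most $2.4\sqrt{r/m}$. Moreover, $V(\delta)\ge\frac18\min\{1,\delta\sqrt{m/r}\}$.*

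*(b) Let $r\ge2$, and split the tasks into $r$ blocks of equal odd size. If $A$ lists the block majorities, then $V(\delta)\le6\delta\sqrt{m/r}$.*

So the price tends to zero as independent tasks are added, although (b) leaves no signal at $\delta=0$. That collapse depends on the attribute. If $A$ is the parity of all labels, releasing all but two labels is exactly fair and has average error $1/m$.

## 7 Conclusion

On a common population, a quadrant-wise transport distance determines the price of a shared fair representation up to absolute constants. This answers the quantitative question of [2] in the setting of its main theorem, and Theorem 4 explains why the answer stops there. We have not optimized the constants, and we have not treated encoders that are denied the sensitive attribute.

## A Noisy Labels

Let the labels be random given $X$, with $Z$ still computed from $X$ alone. Let $Y_j^*(X)$ be a Bayes predictor with error $\eta_j$, and put $\eta=\sum_jw_j\eta_j$. Stars denote quantities computed for the labels $Y_j^*$.

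**Theorem 7.** *For equalized odds and $\lambda\ge1$, we have $\frac1{13}(D^*+\lambda\eta)\le\Phi\le6D^*+5\lambda\eta$.*

*Proof.* We use Lemma 1(ii) below, which does not need deterministic labels. Let $\alpha^\circ(y)=\mathcal L(A\mid Y_j=Y_j^*=y)$. Then $\|\alpha_j(y)-\alpha^\circ(y)\|\le\Pr[Y_j^*\ne y\mid Y_j=y]$, and symmetrically for $\alpha_j^*$. Hence
$$\sum_y\Pr[Y_j=Y_j^*=y]\,\|\alpha_j(y)-\alpha_j^*(y)\|\le2\eta_j.$$
Replacing $Y_j$ by $Y_j^*$ thus moves the first law in Lemma 1(ii) by at most $\eta_j$ and the second by at most $3\eta_j$. It moves $\epsilon_j$ by at most $\eta_j$. So $|\Phi-\Phi^*|\le5\lambda\eta$, and Theorem 2 gives the upper bound. Since $\Phi\ge\lambda\eta$, it also gives $D^*\le2\Phi^*\le12\Phi$, and the lower bound follows. ∎

## B Proofs

Let $\mathbf a(x)$ be the indicator vector of the group $A(x)$. Let $\tilde A_j$ be drawn from $\alpha_j(Y_j)$, independently of everything else given $Y_j$.

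**Lemma 1.**

*(i) $\Delta_j^y(Z)=\sum_z\big\|\mathbb E[\mathbf 1\{Z=z,Y_j=y\}(\mathbf a(X)-\alpha_j(y))]\big\|$.*

*(ii) $\Delta_j^{\rm EO}(Z)=\|\mathcal L(Z,A,Y_j)-\mathcal L(Z,\tilde A_j,Y_j)\|$.*

*(iii) For an independent random index $I$, each $\epsilon_j$ and $\Delta_j^y$ of $(I,Z_I)$ is the corresponding average over the $Z_i$. Post-processing cannot increase $\Delta_j^y$. The minimum defining $\Phi$ is attained.*

*(iv) Inequality (1) holds.*

*Proof.* Parts (i) and (ii) follow by summing absolute values in
$$\Pr[z,a,y]-\Pr[z,y]\,\alpha_j(y)(a)=p^y_{j,a}\big(\Pr[z\mid a,y]-\Pr[z\mid y]\big).$$

The first two claims of (iii) follow from the definitions. Replacing $Z$ by its vector of optimal predictions therefore increases no cost. Randomized maps into label vectors form a compact set, on which the cost is continuous.

For (iv), let $t_y$ be the total variation distance between the two groups' laws of $Z$ given $Y_j=y$. Then $\frac12\max_yt_y\le U_j\le\frac12(t_0+t_1)$. Also, $\Delta_j^y$ is $t_y$ times the harmonic mean of the two quadrant masses, and that mean lies in $[\kappa,\frac12\Pr[Y_j=y]]$. ∎

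**Lemma 2** (after [1]). *Let $Y$ be the label vector, $\hat Y$ the vector of optimal predictions from $Z$, and $\rho\le1$ a pseudometric on label vectors. Then*
$$D_j^y(\rho)\le\Delta_j^y(Z)+2\,\mathbb E[\mathbf 1\{Y_j=y\}\rho(Y,\hat Y)].$$

*Proof.* Pass from $\mathcal L(Y\mid a,y)$ to $\mathcal L(\hat Y\mid a,y)$, then to $\mathcal L(\hat Y\mid y)$, then to $\mathcal L(Y\mid y)$. In $W_\rho$, these steps cost at most $\mathbb E[\rho(Y,\hat Y)\mid a,y]$, then $\|\mathcal L(Z\mid a,y)-\mathcal L(Z\mid y)\|$, then $\mathbb E[\rho(Y,\hat Y)\mid y]$. Multiply by $p^y_{j,a}$ and sum over $a$. ∎

**Lemma 3.** *Any stand-ins $X_i,X_j$ satisfy $s_{ij}\le e_{ij}+e_{ji}$ and $\Delta_j^{\rm EO}(X_i)\le s_{ij}+2e_{ij}$.*

*Proof.* By definition, $Y_i(X_i)=Y_i(X)$ and
$$\mathcal L(X_i,A(X))=\mathcal L(X,\tilde A_i).\tag{3}$$
So $(A(X),Y_i(X_i),Y_j(X_i))$ has the law of $(\tilde A_i,Y_i,Y_j)$. It differs from $(A,Y_i,Y_j)$ with probability $e_{ij}$. Thus $\mathcal L(A,Y_i,Y_j)$ is within $e_{ij}$ of $\mathcal L(\tilde A_i,Y_i,Y_j)$, and by symmetry within $e_{ji}$ of $\mathcal L(\tilde A_j,Y_i,Y_j)$. The last two laws are at distance exactly $s_{ij}$, which proves the first claim.

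For the second, consider the chain
$$\mathcal L(X_i,A,Y_j),\quad\mathcal L(X,\tilde A_i,Y_j),\quad\mathcal L(X,\tilde A_j,Y_j),\quad\mathcal L(X_i,\tilde A_j,Y_j).$$
By (3), the second law is that of $(X_i,A,Y_j(X_i))$, so the first step has length at most $e_{ij}$. The middle step has length $s_{ij}$. Since $X_i\sim P$, the third law is that of $(X_i,A',Y_j(X_i))$ with $A'$ drawn from $\alpha_j(Y_j(X_i))$. We can couple $A'=\tilde A_j$ whenever $Y_j(X_i)=Y_j(X)$, so the last step has length at most $e_{ij}$. Apply Lemma 1(ii). ∎

**Lemma 4** (Marton [19]). *If $\mu$ is a product law on $m$ finite coordinates and $d_H$ has equal weights, then every law $\mu'$ satisfies $W_{d_H}(\mu',\mu)\le\sqrt{\mathrm{KL}(\mu'\,\|\,\mu)/(2m)}$.*

### B.1 Bounds on the price

**Proof of Theorem 1.** Write $D=D^{\rm EOp}$, $\rho=\min\{1,\lambda d_J\}$, $\nu(x)=w(S(x))$ and $u(x,z)=w(S(x)\cup S(z))$.

*Lower bound.* Average Lemma 2 over $j$, with $y=0$. We have $\sum_jw_j\mathbf 1\{Y_j=0\}=\nu(X)$ and $\nu(X)\rho(Y,\hat Y)\le\lambda d_H(Y,\hat Y)$. Hence $D\le\sum_jw_j(\Delta_j^0+2\lambda\epsilon_j)\le2C(Z)$.

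*Construction.* Tasks with zero weight or no negatives contribute nothing and are omitted. Write $\alpha_i=\alpha_i(0)$. Let $\pi_i$ be the sum over $a$ of $p^0_{i,a}$ times an optimal coupling of $P^0_{i,a}$ and $P_i^0$. Then
$$\sum_z\pi_i(x,z)=P(x)\mathbf 1\{i\in S(x)\},\qquad\sum_x\pi_i(x,z)\mathbf a(x)=P(z)\mathbf 1\{i\in S(z)\}\alpha_i.\tag{4}$$
Put $\pi=\sum_iw_i\pi_i$, so that $\sum_{x,z}\pi\rho=D$ and $\sum_z\pi(x,z)=P(x)\nu(x)$.

Call a pair in the support of $\pi$ *near* if $\lambda d_J<1$. Set $t=1/u$ on near pairs and $t=0$ elsewhere. Define $Z$ by
$$\Pr[X=x,Z=z]=\pi(x,z)t(x,z),$$
and send the remaining mass of $x$ to a private symbol $\bar x$. That mass is nonnegative because $t\le1/\nu(x)$ on the support of $\pi$.

*Error.* Predict the labels of $z$ from $z$, and those of $x$ from $\bar x$. Then
$$\lambda\sum_jw_j\epsilon_j(Z)\le\lambda\sum_{x,z}\pi\,t\,d_H\le D.$$

*Transfer to the source domain.* Use Lemma 1(i) and $\|\mathbf a(x)-\alpha_j\|\le1$. The private symbols contribute to $\sum_jw_j\Delta_j^0$ at most
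$$\sum_x\nu(x)\Pr[Z=\bar x]=\sum_{x,z}\pi\cdot\big(1-\nu(x)t\big).\tag{5}$$
The other symbols contribute
$$\sum_{j,z}w_j\Big\|\sum_x\pi(x,z)\,t(x,z)\mathbf 1\{j\in S(x)\}\,(\mathbf a(x)-\alpha_j)\Big\|.\tag{6}$$
Let $f_j(z)=\mathbf 1\{j\in S(z)\}/\nu(z)$, with $0/0=0$. In (6), replace $t\mathbf 1\{j\in S(x)\}$ first by $t\mathbf 1\{j\in S(z)\}$ and then by $f_j(z)$. Since $t\le1/\nu(z)$, the value changes by at most
$$\sum_{x,z}\pi\cdot\big(t\,d_H+1-\nu(z)t\big).\tag{7}$$
We have $\nu(x)+\nu(z)=2u-d_H$. So the brackets in (5) and (7) add to $2d_J$ on near pairs and to $2$ on the others. Together, (5) and (7) are at most $2D$.

*Fairness in the source domain.* By (4), the value of (6) after the replacement is at most
$$R=\sum_{i,j}w_iw_jc_{ij}\|\alpha_i-\alpha_j\|,\qquad c_{ij}=\mathbb E[\mathbf 1\{i\in S(X)\}f_j(X)].$$
Put $v_{ij}=\mathbb E[\mathbf 1\{i\in S(X)\}f_j(X)\mathbf a(X)]$. Both $c_{ij}$ and $v_{ij}$ are symmetric in $i$ and $j$, so
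$$R\le2\sum_{i,j}w_iw_j\|c_{ij}\alpha_i-v_{ij}\|.$$
By (4) again,
$$c_{ij}\alpha_i-v_{ij}=\sum_{x,z}\pi_i(x,z)\big(f_j(z)-f_j(x)\big)\mathbf a(x).$$
Here $\|\mathbf a(x)\|=\frac12$. On the support of $\pi$,
$$\tfrac12\sum_jw_j|f_j(z)-f_j(x)|=1-\frac{w(S(x)\cap S(z))}{\max\{\nu(x),\nu(z)\}}\le d_J\le\rho.$$
Therefore $R\le2D$, and $C(Z)\le D+2D+2D$. ∎

**Proof of Theorem 2.** Write $D=D^{\rm EO}$ and $\rho=\min\{1,\lambda d_H\}$. Summing Lemma 2 over $y$ and averaging over $j$ gives $D\le2C(Z)$ for every $Z$.

For the upper bound, take stand-ins that are optimal for $\rho$, so that $\sum_iw_i\mathbb E\rho(X,X_i)=D$. Since $d_H\le\rho$, inequality (2) gives
$$\sum_{i,j}w_iw_je_{ij}\le D,\qquad\sum_{i,j}w_iw_j\Delta_j^{\rm EO}(X_i)\le4D.\tag{8}$$
Let $F_i$ be the event $\lambda d_H(X,X_i)\ge1$. Set $Z_i=X$ on $F_i$ and $Z_i=X_i$ otherwise. By Lemma 1(ii), $\Delta_j^{\rm EO}(Z_i)\le\Delta_j^{\rm EO}(X_i)+2\Pr[F_i]$. Predicting the labels of $Z_i$ gives
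$$\lambda\sum_jw_j\epsilon_j(Z_i)+2\Pr[F_i]\le2\,\mathbb E\rho(X,X_i).$$
Hence $\sum_iw_iC(Z_i)\le6D$. ∎

**Proof of Corollary 1.** Lemma 3, (8) and Theorem 2 give $s_{12}\le e_{12}+e_{21}\le4D^{\rm EO}\le8\Phi^{\rm EO}$. Among any three values of $(Y_1,Y_2)$, two differ only in $Y_1$. The triangle inequality on these two gives $s_{12}\ge\mu\|\alpha_1(1)-\alpha_1(0)\|=\mu|\beta_1|$. The same argument applies to $\beta_2$. ∎

### B.2 Limits

**Proof of Theorem 3.** Let $v_j=\Pr[Y_j=1\mid Z]-\Pr[Y_j=1]$. A classifier $g$ has advantage $\mathbb E[g(Z)v_j]/\sigma_j^2$. As $\mathbb Ev_j=0$, it follows that $\mathrm{adv}_j(Z)=\mathbb E|v_j|/(2\sigma_j^2)$. Also $\mathcal L(\tilde A_j\mid Z)=\mathcal L(A)+v_jb_j$. Dropping $Y_j$ in Lemma 1(ii) therefore gives
$$\mathbb E\|\mathcal L(A\mid Z)-\mathcal L(A)-v_jb_j\|\le\Delta_j^{\rm EO}.\tag{9}$$

(a) Applying (9) to $i$ and $j$ gives $\theta_{ij}\mathbb E|v_i|\le\mathbb E\|v_ib_i-v_jb_j\|\le\Delta_i^{\rm EO}+\Delta_j^{\rm EO}$.

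(b) Let $\xi=\Pr[A=1\mid Z]-\Pr[A=1]$, $B=\mathbf 1\{\xi>0\}$ and $G=\mathbf 1\{\beta_jv_j>0\}$. Since $\xi(G-B)\le0$, inequality (9) gives
$$\mathbb E[\beta_jv_j(G-B)]\le\mathbb E|\beta_jv_j-\xi|\le\Delta_j^{\rm EO}.$$
Finally, $\mathbb E[\beta_jv_jG]=|\beta_j|\sigma_j^2\mathrm{adv}_j(Z)$ and $\mathbb E[\beta_jv_jB]\le|\beta_j|\sigma_j^2\mathrm{adv}_j(B)$. ∎

**Proof of Theorem 4.** We encode 3-colorability as consistency of local marginals, a familiar source of hardness [20]. Take a graph with no isolated vertices. The *roles* are $*$, $\circ$, and all pairs $(e,\tau)$, where $e$ is an edge and $\tau$ is one of the six proper colorings of its endpoints. There is one individual of each role in each group. Each task gives mass $1/4$ to each quadrant, spread uniformly over the individuals listed below.

- *Edge task $e$.* The negatives are role $*$ in group 0 and the six roles $(e,\tau)$ in group 1. The positives are role $\circ$ in each group.
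- *Vertex task $(v,c)$, for a color $c$.* Both groups use all roles $(e,\tau)$ with $v\in e$, labeled $\mathbf 1\{\tau(v)=c\}$.

Suppose $\chi$ is a proper coloring. Map $*$ to a uniform permutation of the colors, map $(e,\tau)$ to the unique permutation $s$ with $s\circ\chi=\tau$ on $e$, and map $\circ$ to its own symbol. In every task, the two groups then have the same law of $Z$ within each label. The symbol of $\circ$ reveals each edge label, and $\mathbf 1\{s(\chi(v))=c\}$ is the vertex label. So $\Phi=0$.

Conversely, take a representation of cost zero, and a possible output $z$ for role $*$ in group 0. Fairness on the negatives of edge task $e$ makes $z$ a possible output for some $(e,\tau_e)$ in group 1. An errorless classifier $g_{v,c}$ for task $(v,c)$ must satisfy $g_{v,c}(z)=\mathbf 1\{\tau_e(v)=c\}$ for every edge $e\ni v$. So $\tau_e(v)$ does not depend on $e$, and the $\tau_e$ form a proper coloring. ∎

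### B.3 Constructions and examples

**Proof of Theorem 5.** (a) Let $\hat d(x,z)$ be the fraction of the $n$ tasks on which $x$ and $z$ disagree. For each pair, $n\hat d$ is binomial, so $\mathbb Ee^{tn\hat d}\le\exp(nd_H(e^t-1))$. Taking $t=-1$ and $t=1/2$ gives
$$\mathbb Ee^{n(d_H-2\hat d)/2}\le1,\qquad\mathbb Ee^{n(\hat d-2d_H)/2}\le1.$$
Let $\tau$ be the maximum of $0$, $d_H-2\hat d$ and $\hat d-2d_H$ over all pairs. Then $\mathbb Ee^{n\tau/2}\le N^2$, and Jensen's inequality gives $\mathbb E\tau\le4(\ln N)/n$.

Fix $\hat d$. Let $\hat X_i$ and $X_i$ be optimal stand-ins for $\hat d$ and $d_H$, and let $e_{ij}$ refer to the latter. Then
$$\mathbb Ed_H(X,\hat X_i)\le2\,\mathbb E\hat d(X,X_i)+\tau\le4\,\mathbb Ed_H(X,X_i)+3\tau.$$
Lemma 3, applied to $\hat X_i$ and $X_j$, gives
$$C(\hat X_i)\le4\,\mathbb Ed_H(X,\hat X_i)+\sum_jw_je_{ji}.$$
Averaging over the independent task $i\sim w$ yields at most $17D^{\rm EO}+12\tau$. Now use $D^{\rm EO}\le2\Phi^{\rm EO}$.

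(b) Let $M=N/2$, and let the population be uniform on $\{0,1\}\times[M]$, with the first coordinate as the group. Draw a uniform permutation $\sigma$ of $[M]$, and call $(0,\sigma(v))$ and $(1,v)$ *twins*. Put $q=\min\{1,\ln(M/2)/n\}$. With probability $1-q$ a task is constant. Otherwise it is *informative*: each pair of twins receives an independent uniform bit as its common label. Releasing the index of the pair has cost zero, so $\Phi^{\rm EO}=0$.

Fix the learner's output. Let $X^a$ be uniform on group $a$, with representation $Z^a$. Couple these pairs, using only the learner's output, so that $o=\Pr[Z^0=Z^1]=1-\|\mathcal L(Z^0)-\mathcal L(Z^1)\|$. Let $\theta$ be the probability that $X^0$ and $X^1$ are twins.

Every task has equal base rates, so Lemma 1(ii) gives $\Delta_j^{\rm EO}\ge(1-o)/2$. Also $\epsilon_j\ge\frac12\Pr[Z^0=Z^1,\ Y_j(X^0)\ne Y_j(X^1)]$. Over informative tasks, this averages to at least $(o-\theta)/4$. Hence $C(Z)\ge q(1-\theta)/4$.

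Tell the learner which of its tasks are informative, and let $L$ be their number. Their labels divide group 0 into at most $2^L$ classes. Given the data and the learner's coins, $\sigma$ is uniform among the permutations that respect the observed labels. Given also $X^0$ and $X^1$, the probability that they are twins is at most the reciprocal of the size of the class of $X^0$. Since $X^0$ is uniform,
$$\mathbb E\theta\le\mathbb E2^L/M=(1+q)^n/M\le\tfrac12.$$
So the expected cost is at least $q/8$ for some $\sigma$. ∎

**Proof of Proposition 1.** Minimize $\mathbb Ed_H(X,Z')$ over randomized maps from $\mathcal X$ to itself that meet the budgets. By Lemma 1(i), the constraints are sums of absolute values of linear forms in the $N^2$ transition probabilities, so this is a linear program of polynomial size.

Given any feasible $Z$, draw $Z'$ from $\mathcal L(X\mid Z)$. This is post-processing, so $Z'$ is feasible. Since $(Z',Z)$ has the law of $(X,Z)$, the triangle inequality through $\hat Y$ gives $\mathbb Ed_H(X,Z')\le2\sum_jw_j\epsilon_j(Z)$. ∎

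**Proof of Theorem 6.** (a) Each $\mathcal L(Y\mid Y_j=y)$ is a product law. By Lemma 4 and Jensen's inequality,
$$\sum_yD_j^y(d_H)\le\sqrt{\frac{I(A;Y\mid Y_j)}{2m}}\le\sqrt{\frac{r\ln2}{2m}}\le0.6\sqrt{r/m}.$$
By (8), the representation $(I,X_I)$ with $I$ uniform has the stated error and unfairness. For uniform labels $\mathrm{adv}_j=1-2\epsilon_j$, so its average advantage is at least $1-1.2/\sqrt3>0.3$.

Now release it with probability $q=\min\{1,\delta\sqrt{m/r}/2.4\}$, and release a blank symbol otherwise, as in [11]. This multiplies both advantage and unfairness by $q$, which gives the bound on $V(\delta)$.

(b) Let $\ell=m/r$, and write the values of $A$ as $a\in\{\pm1\}^r$. The correlation between a label and its block majority is
$$\gamma=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\ge(2\ell)^{-1/2}.$$
For task $i$ in block $k$, we have $b_i(a)=2^{1-r}\gamma a_k$. If $j$ lies in another block, then $\|b_i-tb_j\|=\gamma\max\{1,|t|\}\ge\gamma$. Theorem 3(a) gives $\mathrm{adv}_i\le2(\Delta_i^{\rm EO}+\Delta_j^{\rm EO})/\gamma$. Pair each task with its counterpart in the cyclically next block and average. This yields $V(\delta)\le4\delta/\gamma\le6\delta\sqrt{m/r}$. ∎
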